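\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\pp}{\partial}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{\LARGE\bf Chaos and Universal Dynamics for Monotone Parabolic PDE\\ with Nodal Feedback on All Graphs Except Stars and Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

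\begin{document}
\maketitle

\begin{abstract}
We determine the metric graphs on which an order-preserving network flow under local feedback can be chaotic. Each edge carries a smooth, nondegenerate parabolic conservation law. Edges are joined by increasing compatibility functions and Kirchhoff balance laws, and the injection at a vertex depends only on the density at that vertex. All laws are independent of time, and vertices of degree two may be inserted. We prove that on every finite connected graph other than a star or a cycle, such systems reproduce every smooth ordinary differential equation, in any dimension, to any $C^r$ accuracy on a ball, up to a change of time and at most three auxiliary rotating phases. A tree shaped like the letter H suffices, with linear diffusion on all edges. On stars (including paths) and on cycles, every compact invariant set has zero topological entropy, so these are exactly the graphs that exclude chaos. The prescribed dynamics takes place on a locally invariant manifold, which is not claimed to be attracting. We discuss the consequences for the design of nodal feedback.
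\end{abstract}

\section{Introduction}\label{sec:intro}

Monotone order propagation (MOP) is a basic tool for controlling dissipative flows on networks. Misra, Vuffray, Zlotnik and Chertkov \cite{mvzc} established it for nonlinear parabolic partial differential equations (PDEs) on any metric graph, by examining the first point at which two solutions cross. They used it to reduce robust control to two extreme scenarios, and to justify a policy in which each vertex reacts to its own density; see also \cite{mvz}. Once injections react to densities, the network is a closed loop. MOP confines its state between two envelopes, and one would like to know what can happen between them.

For monotone systems in general, the answer depends on the geometry. Under strong monotonicity most bounded orbits approach the set of equilibria \cite{hirsch}, but Smale's construction \cite{smale} shows that the remaining orbits can be arbitrarily complicated when all components interact. Scalar parabolic equations on domains of dimension at least two also realize essentially arbitrary ordinary differential equations (ODEs) \cite{polacik,dp}, as do suitable neural networks and reaction--diffusion systems \cite{vakulenko}. One space dimension is the classical exception. On an interval all bounded solutions converge \cite{zelenyak,matano}, and on a circle the Poincar\'e--Bendixson theorem holds \cite{af,fmp}. Complicated dynamics has been obtained there by adding nonlocal terms \cite{fp} or time-periodic forcing \cite{sf}.

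A metric graph is one-dimensional away from finitely many points, and it is not evident on which side it falls. Work on graphs has treated gradient structures \cite{mp}, comparison methods \cite{pt} and front propagation \cite{mj}. For ODE networks, convergence is known for cooperative chains \cite{smillie} and for a class of systems on trees \cite{fg}. Trees look especially tame, because the linearization at any equilibrium can be symmetrized, which rules out Hopf bifurcation.

In this paper we settle the question for the model of \cite{mvzc} with smooth, nondegenerate, time-independent laws and local nodal feedback, where vertices of degree two may be inserted. There are only two possibilities. On a star or a cycle, every compact invariant set has zero entropy. On any other finite connected graph, every smooth ODE is reproduced to arbitrary accuracy on a ball, up to a change of time and at most three rotating phases. In particular, one fixed tree with two branch points supports dynamics of unlimited dimension and complexity.

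The second statement is the main contribution. Its proof follows Pol\'a\v{c}ik's method of prescribing the vector field on a center manifold \cite{polacik,dp}, and uses a reduction to weakly coupled reservoirs in the spirit of \cite{hv}. The difficulty is to obtain arbitrarily many neutral modes from a fixed topology. On a cycle with a tail we obtain them from a positive interpolation problem. On a fixed tree no equilibrium has that many. We therefore build a rotation on the tree H, and show that on average it couples two pendant paths with \emph{opposite} signs, although every actual coupling is monotone. The statements for stars and cycles adapt the classical arguments for the interval and the circle.

Section~\ref{sec:formulation} describes the closed loop and states the theorem, and Section~\ref{sec:proof} proves it. Section~\ref{sec:application} discusses its scope and derives rules for feedback design. Section~\ref{sec:conc} concludes.

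\section{Closed-Loop Parabolic PDE Systems on Metric Graphs}\label{sec:formulation}

Let $\Gamma$ be a finite connected metric graph with at least one edge. We call $\Gamma$ a \emph{star} if it is a tree with at most one vertex of degree at least three, so that paths are stars. We call it a \emph{cycle} if all vertices have degree two.

Subdivide $\Gamma$ by inserting finitely many vertices of degree two, and let $(\cV,\cE)$ be the resulting graph, oriented arbitrarily. On an edge $(i,j)$, identified with $[0,L_{ij}]$, the density and the flow satisfy
\begin{equation}\label{eq:edge}
\pp_t\rho_{ij}+\pp_x\phi_{ij}=0,\qquad \phi_{ij}+f_{ij}(\rho_{ij},\pp_x\rho_{ij})=0 .
\end{equation}
Underlines and overlines denote values at $x=0$ and $x=L_{ij}$. Each vertex $j$ has a nodal density $\rho_j(t)$, and
\begin{gather}
\underline\rho_{ij}=\underline\alpha_{ij}(\rho_i),\qquad \overline\rho_{ij}=\overline\alpha_{ij}(\rho_j),\label{eq:compat}\\
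q_j(\rho_j)+\sum_{(i,j)\in\cE}\overline\phi_{ij}-\sum_{(j,k)\in\cE}\underline\phi_{jk}=0 .\label{eq:balance}
\end{gather}
This is the system of \cite{mvzc} with time-independent laws, and with the prescribed injection $q_j(t)$ replaced by the feedback $q_j(\rho_j)$.

\begin{assumption}\label{assume}
The following conditions hold throughout.
\begin{itemize}
\item[(i)] \emph{Regularity:} The functions $f_{ij}:\bR^2\to\bR$ and $\underline\alpha_{ij},\overline\alpha_{ij},q_j:\bR\to\bR$ are $C^\infty$. Solutions are understood to be $C^\infty$ in $(t,x)$ on each closed edge.
\item[(ii)] \emph{Monotonicity:} $\pp_vf_{ij}(u,v)>0$, $\underline\alpha_{ij}'>0$ and $\overline\alpha_{ij}'>0$.
\end{itemize}
\end{assumption}

A \emph{closed loop on $\Gamma$} is a subdivision together with such functions. Its state space $\cX$ consists of the profiles that are $C^1$ on each closed edge and satisfy \eqref{eq:compat}, with the edgewise $C^1$ topology. An \emph{invariant set} is a compact set $\cI\subset\cX$ with a continuous flow, defined for $t\in\bR$, whose orbits are solutions.

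Every closed loop preserves order, whatever the sign of $q_j'$. Indeed, the difference $v$ of two solutions, with nodal differences $v_j$, satisfies
\begin{equation}\label{eq:difference}
v_t=(Dv_x+bv)_x\ \text{ on edges},\qquad v=\beta v_j\ \text{ and }\ \textstyle\sum D\,\pp_\nu v=c_jv_j\ \text{ at the vertex } j .
\end{equation}
Here the coefficients are smooth, $D>0$, each edge end has its own factor $\beta(t)>0$, and $\pp_\nu$ points into the edge. On a compact time interval choose a smooth $w>0$ with $w=\beta$ at the edge ends and $\sum D\,\pp_\nu w<c_j$. For large $C$ the function $\eps e^{Ct}w$ is a strict supersolution, on the edges and at the vertices. If $v\le0$ initially, then $v$ has no first point of contact with it, as in \cite{mvzc}. Letting $\eps\to0$ gives $v\le0$.

\begin{definition}\label{def:universal}
A closed loop \emph{carries} a $C^1$ vector field $W$ on a manifold $U$ if there are a continuous injection $\iota:U\to\cX$ and a $C^1$ function $\lambda>0$ on $U$ such that $\iota(p(t))$ is a solution whenever $\dot p=\lambda(p)W(p)$.

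The graph $\Gamma$ is \emph{universal} if the following holds for all $d,r\ge1$, every smooth vector field $X$ on $\bR^d$, every open ball $B\subset\bR^d$ and every $\eps>0$. For some $k\le3$ and some constant $\Omega\in\bR^k$, a closed loop on $\Gamma$ carries a field $W$ on $B\times\bT^k$ with
\begin{equation}\label{eq:goal}
\|W-(X,\Omega)\|_{C^r(B\times\bT^k)}<\eps .
\end{equation}
\end{definition}

\begin{theorem}\label{theorem}
For a finite connected metric graph $\Gamma$, and closed loops satisfying Assumption~\ref{assume}, the following are equivalent.
\begin{itemize}
\item[(a)] $\Gamma$ is neither a star nor a cycle.
\item[(b)] $\Gamma$ is universal.
\item[(c)] Some closed loop on $\Gamma$ has an invariant set of positive topological entropy.
\end{itemize}
In (b) and (c) one can take linear diffusion $f_{ij}(u,v)=D_{ij}v$ on every edge, and positive densities. On the range of densities that occurs, all compatibility functions can be taken linear if $\Gamma$ contains a cycle, and all but one if $\Gamma$ is a tree.
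\end{theorem}

The graph $\Gamma$ is fixed in this statement. Only the inserted vertices of degree two and the laws depend on $X$.

\section{Proof of Main Result}\label{sec:proof}

\subsection{Attainable Vector Fields}

We pass from the PDE to the field $X$ through several approximations. The next notion keeps track of them.

\begin{definition}
A smooth vector field $F$ on a manifold is \emph{attainable} on $\Gamma$ if, for every relatively compact open set $U$ and every $r$, closed loops on $\Gamma$ carry fields on $U$ arbitrarily $C^r$-close to $F$.
\end{definition}

Attainability is preserved by smooth changes of coordinates, by multiplication with smooth positive functions, and by limits in $C^\infty_{\rm loc}$.

We also use Fenichel's theorem \cite{fen71,fen79} in the following case. Let $F_0,F_1$ be smooth fields on a Euclidean space. Suppose that $F_0$ vanishes on a submanifold $\Sigma$, and that along $\Sigma$ its Jacobian is symmetric with kernel $T\Sigma$. Then $\Sigma$ is normally hyperbolic. Let $\Pi$ be the orthogonal projection onto $T\Sigma$. For each $r$ and small $\eps>0$, the field $F_0+\eps F_1$ has a locally invariant graph over any given relatively compact part of $\Sigma$, and the field on this graph is $\eps(\Pi F_1+o(1))$ in $C^r$. This persists under errors that are sufficiently small in $C^{r+3}$, depending on $\eps$. Consequently,
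\begin{equation}\label{eq:fenichel}
F_0+\eps F_1\text{ attainable for all small }\eps>0\quad\Longrightarrow\quad \Pi F_1|_\Sigma\text{ attainable}.
\end{equation}

Let $\cG$ be a subgraph of a simple graph obtained from $\Gamma$ by inserting or suppressing vertices of degree two. A \emph{lumped system} on $\cG$ is a smooth ODE of the form
\begin{equation}\label{eq:lumped}
\dot z_i=g_i(z_i)+\sum_{j\sim i}a_{ij}(z_j),\qquad a_{ij}'\ge0 .
\end{equation}

Finally, fix $n\ge1$ and put $\omega_k=4k-3$ for $k=1,\dots,n$. Let $\cP\subset\bC^n$ be the convex cone generated by the vectors $\big((\ii\omega_k-\lambda)^{-1}\big)_k$, $\lambda\in\bR$. A Jacobi matrix is a real symmetric tridiagonal matrix with positive off-diagonal entries.

\begin{definition}\label{def:head}
A \emph{head} consists of a real matrix $A_0$ with real spectrum and real vectors $b,c$, such that $K(s)=c^\top(s-A_0)^{-1}b$ has two properties. The polynomial $K(s)\det(s-A_0)$ has no zero on the imaginary axis, and $\big(1/K(\ii\omega_k)\big)_k$ lies in the interior of $\cP$. To attach a \emph{leg} is to form the system
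\begin{equation}\label{eq:leg}
\dot x=A_0x+bz_1,\qquad \dot z=Tz+w\,(c^\top x)\,e_1+\big(g_j(z_j)\big)_j ,
\end{equation}
where $T$ is a Jacobi matrix, $w>0$, and the $g_j$ are smooth. We abbreviate it to $\dot v=F(v)$, with $v=(x,z)$.
\end{definition}

\subsection{Technical Lemmas}

Lemma~\ref{lem:reduction} is a center manifold theorem in a form that applies to both PDEs and ODEs. Lemmas~\ref{lem:lumped}--\ref{lem:clock} contain the construction, and Lemmas~\ref{lem:star} and~\ref{lem:cycle} treat the exceptional graphs.

\begin{lemma}\label{lem:reduction}
Fix $r\ge1$, matrices $E,P,J$ with $\sup_{t\in\bR}|e^{Jt}|<\infty$, and a matrix-valued measure $\cK$ on $\bR$ with $\int e^{\gamma|t|}\,d|\cK|<\infty$ for some $\gamma>0$. There are $\delta_0,C>0$ such that, if $\|G\|_{C^{r+1}}=\delta\le\delta_0$ and $\Omega_0\in\bR$, the system
\begin{equation}\label{eq:integral}
\dot m=Jm+PG(y,\theta),\qquad\dot\theta=\Omega_0,\qquad y=Em+\cK*G(y,\theta)
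\end{equation}
has exactly one continuous solution on $\bR$ for each $(m(0),\theta(0))$. These solutions satisfy $y=Em+h(m,\theta)$, where $\|h\|_{C^r}\le C\delta$.
\end{lemma}

\begin{lemma}\label{lem:lumped}
Every lumped system is attainable on $\Gamma$.
\end{lemma}

\begin{lemma}\label{lem:heads}
For every $n$ there are heads of the following two kinds.
\begin{itemize}
\item[(i)] \emph{Ring:} $\dot x_j=\beta(x_{j-1}-x_j)$ for $1\le j\le M$, where $x_0=z_1$, $c^\top x=x_M$, $\beta=2M/(3\pi)$, and $M$ is any sufficiently large integer.
\item[(ii)] \emph{Skew path:} $A_0$ is a Jacobi matrix, $c=e_1$, and $b=-w_0e_1$ with $w_0>0$.
\end{itemize}
\end{lemma}

With a ring, \eqref{eq:leg} is a lumped system on a cycle with a tail. With a skew path it is not a lumped system, because $z_1$ enters the equation for $x_1$ with a negative sign.

\begin{lemma}\label{lem:leg}
Let $d,r,X,B,\eps$ be as in Definition~\ref{def:universal}, let $2n-1\in\{d,d+1\}$, and fix a head. There are a leg, a ball $B'$ and $\delta>0$ with the following property. Suppose that a closed loop carries
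\begin{equation}\label{eq:forced}
\dot v=F(v)+R(v,\theta),\qquad\dot\theta=\Omega_0,\qquad\|R\|_{C^{r+1}}\le\delta,
\end{equation}
on $B'\times\bT^l$, where $l\in\{0,1\}$ and $\Omega_0$ is any constant. Then it carries a field satisfying \eqref{eq:goal} with $k=2n-d+l$.
\end{lemma}

\begin{lemma}\label{lem:clock}
Let $\Gamma$ be a tree that is not a star, and let $F$ be a skew path with any leg. For every ball $B'$, every $r$ and every $\delta>0$, some closed loop on $\Gamma$ carries a system \eqref{eq:forced} on $B'\times\bT^1$.
\end{lemma}

\begin{lemma}\label{lem:star}
On a star, every recurrent point of an invariant set is an equilibrium.
\end{lemma}

\begin{lemma}\label{lem:cycle}
On a cycle, let $\bP$ be an invariant probability measure on an invariant set. Then $\bP$-almost every point is an equilibrium or is periodic.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
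We use the Lyapunov--Perron method on a scale of weighted spaces, as in \cite{vvg}. Put $p=(m(0),\theta(0))$ and $w=y-Ee^{Jt}m(0)$. Then \eqref{eq:integral} is equivalent to
\[
w=\cL\big[G(Ee^{Jt}m(0)+w,\ \theta(0)+\Omega_0t)\big],\qquad
\cL g=E\int_0^te^{J(t-t')}Pg(t')\,dt'+\cK*g .
\]
Let $\beta=\gamma/(r+1)$, and let $C_j$ be the space of continuous functions with finite norm $\sup_t e^{-j\beta|t|}|w(t)|$. The operator $\cL$ is bounded on $C_1,\dots,C_{r+1}$. For small $\delta$ the right side is therefore a contraction on each of these spaces. Every continuous solution lies in $C_1$, since $G$ is bounded. This gives a unique solution $w(p)$, of norm $O(\delta)$.

Differentiating formally $j\le r$ times in $p$ gives a linear equation with the same contraction constant. By induction, its solution $w_j$ is $O(\delta)$ in $C_j$. Insert the polynomial $\sum_{j=0}^rw_j\Delta^j/j!$, with $w_0=w(p)$, into the equation for $p+\Delta$. Before $\cL$ is applied, the defect at time $t$ is $O\big((|\Delta|e^{\beta|t|})^{r+1}\big)$. This follows from Taylor's formula if $|\Delta|e^{\beta|t|}\le1$, and from bounding each term separately otherwise. Hence the polynomial differs from $w(p+\Delta)$ by $O(|\Delta|^{r+1})$ in $C_{r+1}$, uniformly in $p$.

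By the converse of Taylor's theorem, $h(p)=w(p)(0)$ is $C^r$, with derivatives $w_j(0)=O(\delta)$. None of the bounds involves $\Omega_0$. Time translates of solutions are solutions, so $y=Em+h(m,\theta)$ at all times.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lumped}]
\emph{Step 1: reductions.} Let $F$ be the field \eqref{eq:lumped}. A suppressed vertex of $\Gamma$ can be restored at the end, with identity compatibility functions and $q=0$. If $\cG$ is a proper subgraph, give the missing edges zero couplings and the missing vertices variables $z'$. Then apply \eqref{eq:fenichel} to the lumped system $\dot z=\eps F(z)$, $\dot z'=-z'$. We may therefore assume that $\cG$ is the whole graph. After adding small linear terms we may also assume $a_{ij}'>0$.

Fix a box containing the given set $U$ in its interior with a positive margin, and translate it into $\{z_i>1\text{ for all }i\}$. Adding constants to the $a_{ij}$ and subtracting them from $g_i$, we make all $a_{ij}$ positive on the box and the affine ones linear. Outside the box we modify the functions so that $a_{ij},a_{ij}'>0$ everywhere, and $a_{ij},g_i$ are bounded together with each of their derivatives.

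\emph{Step 2: the closed loop.} For each vertex $i$ of $\cG$, insert a nearby vertex $i'$ on one adjoining edge. Call the edge $ii'$ the \emph{tank} $i$. What remains of an edge $ij$ of $\cG$ is a \emph{pipe} joining tank $i$ to tank $j$. On an edge of length $L$ take $f=L^2\pp_x\rho$, and regard $u=L\rho$ as a function of $x/L$. Then every edge has unit length, $u_t=u_{xx}$, and $\phi=-u_x$.

Let $y_v$ be the nodal density at a vertex $v$ of tank $i$. For small $\eps>0$ we impose at $v$
\[
u=y_v\ \text{ on the tank},\qquad u=\eps\,a_{ji}(y_v)\ \text{ on a pipe leading to tank } j .
\]
The feedback laws are $q_i=\eps\big(g_i+\sum_{j\sim i}a_{ji}\big)$ and $q_{i'}=0$.

\emph{Step 3: equations at the vertices.} For end values of polynomial growth in $t\in\bR$, the heat equation on $[0,1]$ has a unique solution of polynomial growth. The flows into the edge are obtained from the end values by the Fourier multiplier
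\[
\Lambda_0(s)=\frac{\mu}{\sinh\mu}\begin{pmatrix}\cosh\mu&-1\\-1&\cosh\mu\end{pmatrix},
\qquad\text{with}\qquad
\Lambda_0(s)^{-1}=\frac{1}{\mu\sinh\mu}\begin{pmatrix}\cosh\mu&1\\1&\cosh\mu\end{pmatrix},
\]
where $s=\mu^2$ is the symbol of $\pp_t$. The balance laws \eqref{eq:balance} thus read
\begin{equation}\label{eq:symbol}
\Lambda y=S\,G(y).
\end{equation}
Here $\Lambda$ has one block $\Lambda_0$ for each tank, $G(y)$ lists the functions $q_v(y_v)$ and $\eps a_{ji}(y_v)$, and the entries of $S(s)$ belong to $\{0,\,1,\,\mu/\sinh\mu,\,-\mu\coth\mu\}$. Define $(Em)_v=m_i$ for $v$ in tank $i$, and $P=E^\top S(0)$. By the choice of $q_i$,
\[
PG(Em)=\eps F(m).
\]

Write $\Lambda^{-1}S=s^{-1}EP+\widehat\cK(s)$. The function $\widehat\cK$ does not depend on $\eps$ and is holomorphic off $(-\infty,-\pi^2]$. In the sector $|\arg(s+1)|\le3\pi/4$ it equals a constant plus $O(|s|^{-1/2})$ at infinity. It is therefore the Laplace transform of a measure $\cK$ that consists of a point mass at $0$ and a density $O(t^{-1/2}e^{-t})$ on $t>0$.

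Since $\|G\|_{C^{r+1}}=O(\eps)$, Lemma~\ref{lem:reduction} applies with $J=0$ and without $\theta$. Its solutions grow at most linearly and satisfy
\begin{equation}\label{eq:slow}
\dot m=PG(Em+h(m))=\eps\big(F(m)+O(\eps)\big)\quad\text{in }C^r .
\end{equation}
They solve \eqref{eq:symbol} as tempered distributions. Indeed, $\Lambda E=s\,\tau(s)E$ with $\tau=\mu^{-1}\tanh(\mu/2)$, so that
\[
\Lambda y=\tau E\dot m+\Lambda\widehat\cK\,G=\tau EPG+(S-\tau EP)G=SG .
\]

\emph{Step 4: regularity.} Multiply the row $v$ of \eqref{eq:symbol} by $\mu^{-1}\tanh\mu$. If $v'$ is the other end of the tank, and the sums run over the pipes $vw$ at $v$, we obtain
\[
y_v+\eps\sum a_{ji}(y_v)=\frac1{\cosh\mu}\Big[y_{v'}+\eps\sum a_{ij}(y_w)\Big]+\frac{\tanh\mu}{\mu}\big[q_v(y_v)\big].
\]
The left side is a smooth function of $y_v$ with derivative at least one. Both multipliers gain at least half a derivative in local Sobolev spaces. Starting from $y\in C^1$, we conclude that $y\in C^\infty$. Hence $u$ is smooth on every closed edge.

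On each edge, $u$ is the linear interpolant of its end values plus the Dirichlet response to a source of size $O(|\dot y|)=O(\eps)$. It follows that the state at time $0$ depends continuously on $m(0)$ in $\cX$, and that $u=m_i+O(\eps)>0$ in tank $i$ while $m\in U$. In the pipes $u>0$, because the end values are positive. The map $m\mapsto Em+h(m)$ is injective for small $\eps$. Thus the closed loop carries the field $F+O(\eps)$ in \eqref{eq:slow}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:heads}]
We first show that $\mathbf{p}=(-\ii,\dots,-\ii)$ is interior to $\cP$. Otherwise there is a nonzero real-linear functional $\ell$ with $\ell\ge0$ on $\cP$ and $\ell(\mathbf p)\le0$. The function $\lambda\mapsto\ell\big(((\ii\omega_k-\lambda)^{-1})_k\big)$ is rational and nonnegative. It is not identically zero, because the points $\pm\ii\omega_k$ are distinct. Its principal value integral over $\bR$ is therefore positive. But this integral equals $\pi\ell(\mathbf p)$, since $\mathrm{p.v.}\int(\ii\omega-\lambda)^{-1}d\lambda=-\ii\pi$ for $\omega>0$. This is a contradiction.

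For the ring, $K(s)=(1+s/\beta)^{-M}$, and $K(s)\det(s-A_0)$ is a nonzero constant. As $M\to\infty$ we have $1/K(\ii\omega_k)\to e^{3\pi\ii\omega_k/2}=-\ii$. This proves (i).

Next, every interior point of $\cP$ can be written as $(N(\ii\omega_k))_k$, where
\begin{equation}\label{eq:jacobi}
N(s)=\sum_{j=1}^{m}\frac{w_j}{s-\lambda_j}=w\,e_1^\top(s-T)^{-1}e_1=\frac{\nu(s)}{\det(s-T)},\qquad m\ge2n+2,
\end{equation}
with distinct real $\lambda_j$ and $w_j>0$. To ensure $m\ge2n+2$, first subtract small multiples of $2n+2$ generators. The second expression is the classical Stieltjes representation. In it $w=\sum w_j$, and $T$ is the Jacobi matrix of multiplication by $\lambda$ in the orthonormal polynomials of $\sum w_j\delta_{\lambda_j}$. This matrix depends smoothly on the weights.

Small changes of the weights correspond exactly to small changes of $\nu$ among real polynomials of degree less than $m$. Adding a multiple of
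\[
Q(s)=\prod_{k=1}^n(s^2+\omega_k^2)
\]
to $\nu$ leaves the values $N(\ii\omega_k)$ unchanged.

For (ii), represent $\mathbf p$ by \eqref{eq:jacobi}, and add a small constant multiple of $Q$ so that $\nu(0)\ne0$. All zeros of $\nu$ are real, since $\operatorname{Im}N\ne0$ off the real axis. Take $A_0=T$ and $w_0=w$. Then $K=-N$ and $1/K(\ii\omega_k)=-\ii$, as required.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:leg}]
\emph{Step 1: a polynomial target.} Let $J\zeta=(\ii\omega_k\zeta_k)_k$ on $\bC^n$. Since $\omega_1=1$, the formulas
\[
\zeta_k=\varrho_k\,e^{\ii(\omega_k\vartheta+\psi_k)},\qquad \varrho_k>0,\quad\psi_1=0,
\]
define coordinates in which $J\zeta$ is the field $\pp_\vartheta$. After an affine change of variables, regard $\overline B$ as a small set in the coordinates $\xi=(\varrho_1,\dots,\varrho_n,\psi_2,\dots,\psi_n)$. If $d$ is even, omit $\psi_n$ from $\xi$ and count it, along with $\vartheta$, as a phase. This embeds $\overline B\times\bT^{2n-d}$ in $\bC^n$.

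On this set, approximate $(X,0)$ in $C^r$ by a polynomial field, and average over the circle action $e^{Jt}$. We obtain a polynomial field $Y$ that commutes with $e^{Jt}$ and is within $\eps/2$ of $(X,0)$. Give $\zeta^\alpha\bar\zeta^\beta$ the \emph{weight} $\omega\cdot(\alpha-\beta)$. Commutation means that every monomial of $Y_k$ has weight $\omega_k$. Fix an integer $D>\deg Y$.

\emph{Step 2: the spectrum.} Choose \eqref{eq:jacobi} with $N(\ii\omega_k)=1/K(\ii\omega_k)$, and let $A$ be the matrix of \eqref{eq:leg} with $g=0$. With $\nu_0(s)=K(s)\det(s-A_0)$, we have
\[
\det(s-A)=\det(s-A_0)\det(s-T)-\nu_0(s)\nu(s)=Q(s)\chi(s)
\]
for a real polynomial $\chi$. Adding $(\gamma_0+\gamma_1s)Q$ to $\nu$ replaces $\chi$ by $\chi-(\gamma_0+\gamma_1s)\nu_0$. This polynomial vanishes at $\ii\omega$ only if $\gamma_0+\ii\gamma_1\omega=\chi(\ii\omega)/\nu_0(\ii\omega)$. The real pairs $(\gamma_0,\gamma_1)$ for which this happens lie on a line ($\omega=0$) and a curve ($\omega\ne0$). We choose a small pair outside this null set. Then the only eigenvalues of $A$ on the imaginary axis are $\pm\ii\omega_k$, and they are algebraically simple.

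Now lengthen the leg by a tail of $m'$ nodes, where $m'$ is the number of monomials of degree at most $D$ in $2n$ variables. The new diagonal entries of $T$ are $-\pi$, and all new off-diagonal entries equal a small $\tau>0$. At $\tau=0$, the map from the weights $w_j$ to $(N(\ii\omega_k))_k$ is linear and onto $\bC^n$, by polynomial interpolation. By the implicit function theorem we can adjust the weights so that these values do not change with $\tau$. By continuity of the spectrum, the conclusion of the previous paragraph still holds for small $\tau$.

\emph{Step 3: eigenvectors on the tail.} Number the tail nodes $j=0,\dots,m'-1$ from the free end. Let $\varphi_k$ and $\varphi_k^*$ be eigenvectors of $A$ and $A^\top$ for $\ii\omega_k$. Neither vanishes at the free end. Otherwise it would vanish on the whole leg, and $\ii\omega_k$ would be an eigenvalue of $A_0$. Normalize by $\varphi_k(0)=1$ and $\varphi_k^{*\top}\varphi_k=1$. Both vectors satisfy the same recurrence on the tail, so there
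\[
\varphi_k^*(j)=c_k\varphi_k(j),\quad c_k\ne0,\qquad \varphi_k(j)=\tau^{-j}p_j(\ii\omega_k),
\]
where $p_{-1}=0$, $p_0=1$ and $p_{j+1}=(s+\pi)p_j-\tau^2p_{j-1}$.

Parametrize the center space by $E\zeta=2\operatorname{Re}\sum\zeta_k\varphi_k$, and put $(Pv)_k=\varphi_k^{*\top}v$. Let $\ell_j(\zeta)$ be the entry of $E\zeta$ at the tail node $j$. We claim that, for small $\tau$, every real polynomial of degree at most $D$ on $\bC^n$ has the form
\begin{equation}\label{eq:ridge}
U(\zeta)=\sum_jU_j(\ell_j(\zeta)),
\end{equation}
with real polynomials $U_j$ in one variable.

Fix a degree $e\le D$. Up to a multinomial factor, the coefficient of $\zeta^\alpha\bar\zeta^\beta$ in $(\tau^j\ell_j)^e$ tends, as $\tau\to0$, to the $j$th power of
\[
\prod_k(\pi+\ii\omega_k)^{\alpha_k}(\pi-\ii\omega_k)^{\beta_k}.
\]
These numbers are distinct for distinct $(\alpha,\beta)$, because $\pi$ is transcendental. The limiting coefficient matrix is thus a Vandermonde matrix of full rank. For small $\tau$, the real polynomials $\ell_j^e$ therefore span all homogeneous polynomials of degree $e$. This proves the claim, and we now fix $\tau$.

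\emph{Step 4: the feedback.} Integrate $Y_k$ monomial by monomial in $\zeta_k$. This gives a polynomial $V_k$ of weight $2\omega_k$ with $\pp V_k/\pp\zeta_k=Y_k$. Write $U=2\operatorname{Re}\sum_kV_k/c_k$ in the form \eqref{eq:ridge}. Let $g$ have the component $U_j'$ at the tail node $j$, and zero components elsewhere. Then
\begin{equation}\label{eq:gradient}
\big(Pg(E\zeta)\big)_k=c_k\sum_j\varphi_k(j)\,U_j'(\ell_j(\zeta))=c_k\frac{\pp U}{\pp\zeta_k}.
\end{equation}
The terms coming from $V_{k'}$ and $\overline{V_{k'}}$ have weights $\pm2\omega_{k'}-\omega_k$. Such a weight equals $\omega_k$ only for the plus sign and $k'=k$. Hence the part of \eqref{eq:gradient} of weight $\omega_k$ is exactly $Y_k$.

Take $F(v)=Av+\eta g(v)$ and $\delta=\eta^2$. Let $B'$ be an open ball containing $E(\overline B\times\bT^{2n-d})$. Multiply $\eta g+R$ by a fixed cutoff, supported in $B'$ and equal to one near this compact set, and call the result $G$. Apply Lemma~\ref{lem:reduction}, with $\cK$ the exponentially decaying Green's function of the hyperbolic part of $A$. For small $\eta$ we obtain a locally invariant graph of \eqref{eq:forced} on which
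\[
\dot\zeta=J\zeta+\eta Pg(E\zeta)+O(\eta^2)\quad\text{in }C^r,
\]
uniformly in $R$ and $\Omega_0$.

A monomial of weight $\omega\ne\omega_k$ in the component $k$ is removed by substituting for $\zeta_k$ the sum of $\zeta_k$ and that monomial times $\eta/(\ii(\omega-\omega_k))$. After this normal form transformation, $\dot\zeta=J\zeta+\eta Y(\zeta)+O(\eta^2)$. Dividing the field by $\eta$ gives \eqref{eq:goal} for small $\eta$. The entries of $\Omega$ are $1/\eta$ for $\vartheta$, and, when these phases are present, $0$ for $\psi_n$ and $\Omega_0/\eta$ for $\theta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clock}]
\emph{Step 1: a circle of equilibria.} Consider the tree with seven nodes in which $a$ is adjacent to $p_1,p_2,c$, and $b$ is adjacent to $p_3,p_4,c$. The tree $\Gamma$ has two branch vertices with no other branch vertex between them. Hence our tree, with paths of any length attached at $p_1$ and $p_2$, is an admissible graph $\cG$. Let $F_0$ be the lumped system
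\begin{equation}\label{eq:core}
\begin{aligned}
\dot p_1&=a+1-2p_1^2,&\qquad \dot a&=p_1+p_2+c-a,&\qquad \dot p_3&=b-1+2p_3^2,\\
\dot p_2&=a-1+2p_2^2,& \dot b&=p_3+p_4+c+b,& \dot p_4&=b+1-2p_4^2,\\
&&\dot c&=a+b .
\end{aligned}
\end{equation}
It vanishes on the circle $Z(\theta)$ given by
\[
p_1=p_3=\cos\theta,\quad p_2=p_4=\sin\theta,\quad a=-b=\cos2\theta,\quad c=\cos2\theta-\cos\theta-\sin\theta .
\]
The Jacobian is symmetric. Let $(\hat p_i,\hat a,\hat b,\hat c)$ lie in its kernel, and let primes denote derivatives along $Z$. The equations for $p_1,p_2$ give $\hat p_1\cos\theta+\hat p_2\sin\theta=0$. Together with the equation for $a$, they show that $(\hat p_1,\hat p_2,\hat a,\hat c)=\lambda_1(p_1',p_2',a',c')$ for some $\lambda_1$. Likewise $(\hat p_3,\hat p_4,\hat b,\hat c)=\lambda_2(p_3',p_4',b',c')$. Hence $(\lambda_1-\lambda_2)c'=0$, and the equation for $c$ gives $(\lambda_1-\lambda_2)a'=0$. Where $a'=0$ we have $c'=\pm1$. So $\lambda_1=\lambda_2$, and the kernel is spanned by $Z'$.

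\emph{Step 2: a drift around the circle.} Let $H$ have the components $c^2$ in the equation for $b$, $c^2/2$ in that for $c$, $h_1(p_1)$ and $h_2(p_2)$ in those for $p_1$ and $p_2$, and zero otherwise. We claim that polynomials $h_1,h_2$ can be chosen so that
\begin{equation}\label{eq:drift}
H(Z)\cdot Z'=1 .
\end{equation}
The functions $-h_1(\cos\theta)\sin\theta+h_2(\sin\theta)\cos\theta$ form a linear space. It contains $\sin j\theta$ for all $j$, and $\cos j\theta$ for odd $j$. Modulo this space we may discard odd functions and odd harmonics. Using $(\cos\theta+\sin\theta)^2=1+\sin2\theta$, we find
\[
c^2b'=2c^2\sin2\theta\equiv2\sin^22\theta=1-\cos4\theta,\qquad
\tfrac12c^2c'=\tfrac16(c^3)'\equiv\tfrac16(3\cos2\theta\sin2\theta)'=\cos4\theta .
\]
The sum is $1$, which proves the claim. We cut off $c^2$ outside $[-3,3]$. The coupling $c+\eps c^2$ in $F_0+\eps H$ is then increasing for small $\eps$. It is the only nonlinear coupling in our construction.

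\emph{Step 3: coupling to the two paths.} Let $e_x,e_z$ be the coordinate vectors of $x_1,z_1$, and write
\[
F(v)=F^0(v)-w_0z_1e_x+wx_1e_z .
\]
Here $F^0$ is a lumped system on two disjoint paths. Put $M(\theta)=|Z'(\theta)|^2>0$, and let $\overline M$ be its mean. Let $\langle\cdot\rangle$, $\operatorname{Var}$ and $\operatorname{Cov}$ refer to the probability measure $M\,d\theta/(2\pi\overline M)$, and set $C_0=\operatorname{Cov}(\cos,\sin)$. For $\kappa>0$ define
\[
\Phi(v,p_1,p_2)=F^0(v)+\frac{w_0}{\operatorname{Var}(\cos)}\Big(\frac{p_1-\langle\cos\rangle}{\kappa}-C_0x_1\Big)e_x
+\frac{w}{\operatorname{Var}(\sin)}\Big(\frac{p_2-\langle\sin\rangle}{\kappa}+C_0z_1\Big)e_z .
\]

Join $x_1$ to $p_1$, and $z_1$ to $p_2$. Add $\eps H$ to \eqref{eq:core}, and add $\eps\kappa x_1$ and $\eps\kappa z_1$ to the equations for $p_1$ and $p_2$, respectively. Let $\dot v=\eps\sigma\Phi$, where $\sigma>0$. For small $\eps$ this is a lumped system, since all the new couplings are positive. By Lemma~\ref{lem:lumped}, \eqref{eq:fenichel} and \eqref{eq:drift}, the following system is attainable:
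\[
M(\theta)\,\dot\theta=\Delta:=1-\kappa x_1\sin\theta+\kappa z_1\cos\theta,\qquad \dot v=\sigma\,\Phi(v,\cos\theta,\sin\theta).
\]

\emph{Step 4: averaging.} We work on a ball slightly larger than $B'$, on which $\Delta>0$ for small $\kappa$. Multiplying the field by $M/(\sigma\overline M\Delta)$ gives
\[
\dot\theta=\Omega_0:=\frac1{\sigma\overline M},\qquad \dot v=\Psi(v,\theta):=\frac{M}{\overline M}\,\frac{\Phi}{\Delta}.
\]
The field $\Psi$ does not depend on $\sigma$, and its mean over $\theta$ is $\overline\Psi=\langle\Phi/\Delta\rangle$. Since $1/\Delta=1+\kappa(x_1\sin\theta-z_1\cos\theta)+O(\kappa^2)$, we have
\begin{align*}
\Big\langle\frac{\cos\theta-\langle\cos\rangle}{\kappa\Delta}\Big\rangle&=C_0x_1-\operatorname{Var}(\cos)\,z_1+O(\kappa),\\
\Big\langle\frac{\sin\theta-\langle\sin\rangle}{\kappa\Delta}\Big\rangle&=\operatorname{Var}(\sin)\,x_1-C_0z_1+O(\kappa).
\end{align*}
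The two variances appear with opposite signs, and so $\overline\Psi=F+O(\kappa)$ in $C^{r+1}$.

Let $\Theta$ be periodic in $\theta$ with $\pp_\theta\Theta=\Psi-\overline\Psi$. The substitution $v=\tilde v+\Omega_0^{-1}\Theta(\tilde v,\theta)$ turns the equation into $\dot{\tilde v}=\overline\Psi(\tilde v)+O(\sigma)$ in $C^{r+1}$, for fixed $\kappa$. Choose first $\kappa$ and then $\sigma$ so that the total error is less than $\delta/2$. By attainability, closed loops carry arbitrarily close fields. A further change of time restores $\dot\theta=\Omega_0$ and yields \eqref{eq:forced}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:star}]
The argument is a geometric form of the Lyapunov construction of Zelenyak and Matano; see \cite{zelenyak,lf}. Orient all edges away from the center $o$, which for a path is any vertex. Reversing an edge preserves Assumption~\ref{assume}. Near the compact range of the invariant set we can solve \eqref{eq:edge} as $\rho_x=-R(\rho,\phi)$. Outside that range, extend $R$ with compact support, and modify the compatibility functions to be diffeomorphisms of $\bR$.

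Fix a branch from $o$ to a leaf. For $(a,b)\in\bR^2$, let $\Psi_x(a,b)$ be the value of $(\rho,\phi)$ at $x$ for the stationary profile that has nodal density $a$ at $o$ and flow $b$ into the branch. This profile is continued through vertices of degree two by \eqref{eq:compat}--\eqref{eq:balance}. Each $\Psi_x$ is a diffeomorphism of $\bR^2$ with positive Jacobian. For a solution in the invariant set, put $\Xi(t,x)=\Psi_x^{-1}(\rho,\phi)$. This map is continuous along the branch, and
\[
D\Psi_x\,\pp_t\Xi=(\rho_t,\phi_t),\qquad D\Psi_x\,\pp_x\Xi=(0,-\rho_t),\qquad\det(\pp_t\Xi,\pp_x\Xi)=-\frac{\rho_t^2}{\det D\Psi_x}.
\]

Apply Green's formula to the pullback of $b\,da$ on $[0,T]\times\text{branch}$, and sum over the branches. The terms at $o$ add up to $\pm\int q_o(\rho_o)\,d\rho_o$, which is bounded in $T$. At a leaf, $\Xi$ is a fixed smooth function of the nodal density, so that term is bounded too. The terms at $t=0$ and $t=T$ are $O(\|\rho_t\|_{L^2})$. Hence $I(T)=\int_0^T\|\rho_t\|_{L^2}^2\,dt$ satisfies $I\le C+C\sqrt{I'}$.

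If $I$ ever exceeded $2C$, then $I'\ge I^2/(4C^2)$ from that time on, and $I$ would blow up in finite time. So $I$ is bounded, and $\|\rho(t+\tau)-\rho(t)\|_{L^2}\to0$ as $t\to\infty$, for every $\tau$. All $\omega$-limit points, and hence all recurrent points, are equilibria.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cycle}]
We extend Sturm's count of crossings, as used in \cite{af,fmp}, through the vertices. Let $v$ be the difference of the solutions through two distinct points of the invariant set. Then $v(t,\cdot)\not\equiv0$ for every $t$.

\emph{Step 1: crossings have finite order.} Fix a point of the cycle, which may be a vertex, and a time, which we take to be $0$. Let $v^\pm$ be the restrictions of $v$ to the two sides. On each side use the coordinate $y=\int D^{-1/2}dx\ge0$, measured from the point. By \eqref{eq:difference}, $v^\pm$ satisfy $v_t=v_{yy}+{}$terms of lower order, and
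\begin{equation}\label{eq:transmission}
v^+=a\,v^-,\qquad v^+_y+b\,v^-_y=c\,v^-\qquad\text{at }y=0,
\end{equation}
with smooth functions $a(t)>0$, $b(t)>0$ and $c(t)$.

Call the point \emph{flat} if both Taylor series in $(t,y)$ vanish. Suppose it is not flat. Give $y$ degree one and $t$ degree two, and let $m$ be the lowest degree that occurs. The parts of degree $m$ solve the heat equation, so they equal $c_\pm H_m$, where $H_m=e^{t\pp_y^2}y^m$. By \eqref{eq:transmission}, $c_+=a(0)c_-$ for even $m$, and $c_+=-b(0)c_-$ for odd $m$. Thus, in a signed coordinate $y$, the leading term is $H_m$ times nonzero constants of the same sign on the two sides. In particular, the set of non-flat points is open.

Now suppose that the point is flat. Extend $v^+-av^-$ as an odd function of $y$, and $(v^++bv^-)e^{-cy/(a+b)}$ as an even function. By \eqref{eq:transmission}, this pair $V$ lies in $W^{2,1}_2$ on a cylinder $\{|y|<\eps,\ -\eps<t<0\}$, where it satisfies
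\[
|V_t-V_{yy}|\le C(|V|+|V_y|),\qquad |V|\le C_j\big(|y|+\sqrt{|t|}\,\big)^j\quad\text{for all }j .
\]
The unique continuation theorem \cite[Theorem 4.1]{ess} states that a vector-valued function with these properties vanishes at $t=0$. So $v(0,\cdot)=0$ near the point, and by the equation all nearby points are flat. Since the cycle is connected and $v(0,\cdot)\not\equiv0$, there are no flat points.

\emph{Step 2: counting crossings.} By Step 1, the number $\mathcal Z(t)$ of zeros of $v(t,\cdot)$ is finite. Consider a zero of order $m$ at time $0$. For $t<0$ the polynomial $H_m$ has $m$ simple real zeros of size $O(\sqrt{|t|})$. So $v$ has at least $m$ nearby zeros just before time $0$. For even $m$ and $t\ge0$ we have $H_m\ge c(y^2+t)^{m/2}$, so there is no nearby zero just after time $0$. For odd $m$ the same bound applies to $\pp_yH_m=mH_{m-1}$, so there is exactly one, and it is simple.

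This holds at every time. Hence $\mathcal Z$ is nonincreasing, and it drops strictly across any time with a multiple zero. Moreover, all zeros are simple at a dense set of times.

\emph{Step 3: reduction to the plane.} Fix $x_0$ inside an edge, and let $\Pi_0\rho=(\rho(x_0),\rho_x(x_0))$. Suppose that two distinct points of $\operatorname{supp}\bP$ have the same image. Then there are times $t_-<0<t_+$ at which all zeros are simple, with $\mathcal Z(t_-)>\mathcal Z(t_+)$. These two values are the same for all pairs in a neighborhood of the given pair. By Poincar\'e recurrence for $\bP\times\bP$, some pair in this neighborhood returns to it at a time $T>t_+-t_-$. For that pair $\mathcal Z(T+t_-)>\mathcal Z(t_+)$, which contradicts monotonicity.

Thus $\Pi_0$ embeds $\operatorname{supp}\bP$ in the plane. By interior parabolic estimates, the velocity of the projected orbits is continuous on this compact planar set. Consider a point that is neither an equilibrium nor periodic. Its projected orbit does not intersect itself and has nonzero velocity somewhere. A short transversal there is crossed in one direction only. By the Jordan curve argument of Poincar\'e--Bendixson theory \cite[Ch.~VII]{hartman}, the successive crossings are strictly monotone along the transversal. So the point is not recurrent. Since $\bP$-almost every point is recurrent, the lemma follows.
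\end{proof}

\subsection{Proof of the Main Result}

\begin{proof}[Proof of Theorem~\ref{theorem}]
(a)$\Rightarrow$(b). Let $d,r,X,B,\eps$ be given, and choose $n$ with $2n-1\in\{d,d+1\}$.

Suppose first that $\Gamma$ contains a cycle. Since $\Gamma$ is connected and is not itself a cycle, some vertex of this cycle has degree at least three. Take a ring from Lemma~\ref{lem:heads} with $M$ large, and attach the leg from Lemma~\ref{lem:leg}. Place $z_1$ at the branch vertex, $x_1,\dots,x_M$ around the cycle, and the rest of the leg on an initial part of a third edge. Then $F$ is a lumped system, and Lemma~\ref{lem:lumped} provides \eqref{eq:forced} with $l=0$.

If $\Gamma$ is a tree, take a skew path and attach the leg from Lemma~\ref{lem:leg}. Lemma~\ref{lem:clock} then provides \eqref{eq:forced} with $l=1$. In both cases Lemma~\ref{lem:leg} gives \eqref{eq:goal} with $k\le3$.

Every closed loop used here comes from Step 2 of the proof of Lemma~\ref{lem:lumped}. It therefore has linear diffusion and positive densities. The couplings $a_{ij}$ are affine, except for $c+\eps c^2$ in the case of a tree. This proves the additional statements in the theorem.

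(b)$\Rightarrow$(c). Let $X$ be a field on $\bR^3$ whose return map to a cross-section contains a Smale horseshoe, and let $B$ be a large ball. Thus a square $Q$ contains two disjoint closed horizontal strips $Q_0,Q_1$. Each is mapped to a vertical strip that overshoots the top and bottom of $Q$ and avoids its sides.

Let $W$ satisfy \eqref{eq:goal} with $\eps$ small. Its return map is defined and continuous on $(Q_0\cup Q_1)\times\bT^k$. By Gronwall's inequality, the first component of this map is uniformly close to the horseshoe map, whatever $\Omega$ is. So any path in $Q\times\bT^k$ that runs from the bottom of $Q$ to the top contains, for $j=0,1$, a subpath in $Q_j\times\bT^k$ whose image is again such a path. By induction, all finite itineraries occur.

By compactness, the set of points whose full return orbit stays in $(Q_0\cup Q_1)\times\bT^k$ factors onto the full shift on two symbols. The orbits through this set form a compact set, and their return times are bounded above and below, also after the change of time. The image of this compact set under $\iota$ is an invariant set of positive entropy.

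(c)$\Rightarrow$(a). A subdivision of a star or a cycle is again a star or a cycle. By Poincar\'e recurrence and Lemmas~\ref{lem:star} and~\ref{lem:cycle}, every ergodic invariant measure on such a graph is supported on an equilibrium or a periodic orbit. By the variational principle, every invariant set has zero topological entropy.
\end{proof}

\section{Discussion and Applications}\label{sec:application}

\subsection{Limits of Order-Based Analysis}

The envelopes supplied by MOP are valid on every graph, and for bounding densities nothing more is needed. Theorem~\ref{theorem} concerns the stronger conclusions that one might hope to draw from locality and order. Outside stars and cycles, these two properties cannot exclude any behavior that survives the approximation \eqref{eq:goal}. Making the network radial does not help, since two branch points are enough.

The theorem is an existence result for the model class, and three limitations should be kept in mind. First, the constructed sets are not claimed to attract. In view of \cite{hirsch}, they should be thought of as lying on thresholds between basins of attraction. Second, the construction uses many vertices and widely separated scales. It does not assert chaos for a given pipeline or a prescribed friction law, and laws that are singular at zero flow lie outside Assumption~\ref{assume}. Third, the realization is approximate and includes rotating phases. We do not claim that three phases is the least possible number.

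\subsection{Rules for Nodal Feedback Design}

The theorem gives one way of excluding chaos, namely a restriction on the topology. Two restrictions on the laws have the same effect.

\begin{corollary}[Closed loops without chaos]\label{cor:design}
Under Assumption~\ref{assume}, every invariant set has zero topological entropy if one of the following holds.
\begin{itemize}
\item[(i)] $\Gamma$ is a star or a cycle.
\item[(ii)] Every feedback law $q_j$ is nonincreasing.
\item[(iii)] $\Gamma$ is a tree, $f_{ij}(u,v)=D_{ij}v$ on every edge, and all compatibility functions are linear.
\end{itemize}
\end{corollary}

\begin{proof}
Case (i) is part of Theorem~\ref{theorem}.

In case (ii), multiply \eqref{eq:difference} by smooth odd approximations of $\operatorname{sgn}v$ and integrate. The sign of $v$ is the same on all edge ends at a vertex, so in the limit
\[
\frac{d}{dt}\|v\|_{L^1}\le\sum_j\operatorname{sgn}(v_j)\big(q_j(\rho_j^{(1)})-q_j(\rho_j^{(2)})\big)\le0 .
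\]
The $L^1$ distance induces the topology of an invariant set, and a nonexpansive flow has zero entropy.

In case (iii), since $\Gamma$ is a tree, there are positive constants $c_{ij},c_j$ and a continuous function $u$ on $\Gamma$ with $\rho_{ij}=c_{ij}u$ and $\rho_j=c_ju(j)$. The functional
\[
\frac12\sum_{(i,j)}c_{ij}D_{ij}\int u_x^2\,dx-\sum_j\int_0^{u(j)}q_j(c_js)\,ds
\]
has time derivative $-\sum c_{ij}\int u_t^2\,dx$. Hence all recurrent points are equilibria.
\end{proof}

Theorem~\ref{theorem} shows that no graph can be added to (i). It also shows that (iii) fails on every tree other than a star once a single compatibility function is allowed to be nonlinear. Conversely, by (ii) and (iii), our examples need a feedback law that increases somewhere. On a tree with linear diffusion they also need their one nonlinear compatibility function.

\section{Conclusions}\label{sec:conc}

We have classified finite connected metric graphs by the dynamics of smooth, nondegenerate, time-independent parabolic flows with local nodal feedback, allowing additional vertices of degree two. Stars and cycles admit only invariant sets of zero entropy. Every other graph reproduces all smooth ODEs approximately on a ball, up to a change of time and at most three phases, although every system involved preserves order. We leave open whether the same holds for a prescribed turbulent friction law with bounded compression ratios, and how few controlled vertices suffice for chaos on a tree.

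\end{document}
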